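\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\T}{\mathscr{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}
\title{Entropy expansions for plane and non-plane Horton self-similar trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study plane and non-plane trees in which the number of children of each internal vertex belongs to a fixed set $D\subseteq\{2,3,\dots\}$ containing $2$. First, we determine, up to a factor polynomial in the number of leaves, how many trees have given Horton-Strahler numbers, provided that the ratios of consecutive numbers lie in a compact subset of $(2,\infty)$. Next, we expand the entropy of a uniform Horton self-similar tree of order $K$ with exponent $R>2$, whose number of branches of order $k$ is within $\alpha^{K-k}$ of $R^{K-k}$. We obtain two terms for every $1<\alpha<R$, and all terms down to an error $\OO(K)$ when $\alpha\le\sqrt R$. For binary plane trees the leading term is Chunikhina's entropy rate. Finally, we show that for binary non-plane trees the exponent $R=4$ does not maximize the entropy rate.
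\end{abstract}

\section{Introduction}

River basins, vascular systems and genealogies are all described by trees. In many of these applications the left-to-right order of the children has no meaning, and a vertex may have more than two children. The branching of such a tree is commonly summarized by the numbers $N_1,\dots,N_K$ of its branches of each order in the sense of Horton \cite{Horton} and Strahler \cite{Strahler}. The Horton law with exponent $R$ says that $N_k/N_1$ is close to $R^{1-k}$.

Chunikhina \cite{Chun} asked how many bits are needed to describe a tree that obeys this law. For the uniform distribution on binary plane trees with $|N_k-R^{K-k}|<\alpha^{K-k}$, where $R>2$ and $1<\alpha<R$, she proved that the entropy per vertex converges to
\begin{equation}\label{old}
\mathscr H_\infty(R)=1-\frac{1-H(2/R)}{2-2/R},
\end{equation}
where $H$ is the binary entropy function. This is the result closest to ours. Her thesis \cite{Thesis} treats binary plane trees with Tokunaga side branching; see also the survey \cite{KZ}. Large deviations for the number of branches of one fixed order in a uniform binary plane tree were obtained in \cite{WW,Yamamoto}. Toroczkai \cite{Toro} studied binary non-plane trees of given size and order. The proof of \eqref{old} rests on Shreve's product formula \cite{Shreve}, which counts binary plane trees only.

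We improve \eqref{old} in scope and in precision. Our results hold for plane and for non-plane trees with any set of allowed numbers of children, finite or infinite, that contains $2$ and excludes $1$. In each family the entropy rate is the value of a coding problem in which every branch of order $k$ is charged $\ell_k$ bits. The optimal charges also give the second term of the entropy, which has order $\alpha^K$. For $\alpha\le\sqrt R$ we determine the entropy up to $\OO(K)$, an error logarithmic in the size of the tree. If in addition $R\ne4$, the third term is $-\frac14K^2\log_2R$ in every family. The charges are explicit for binary plane trees; in the other families we characterize them as the unique solution of a convex minimization problem.

Several ideas in the proofs come from earlier work. Adding branches in decreasing order is the method of \cite{Shreve,Chun}. We handle symmetries by separating fixed points from longer cycles, as in P\'olya-Boltzmann sampling \cite{BFKV,PS}. Counting by a maximum entropy distribution and a local estimate is classical; see, e.g., \cite{BH}. Our red and blue colouring is a variant of McDonald's extraction of a Bernoulli part \cite{McD}. The main work is to construct a tree distribution that matches infinitely many prescribed branch frequencies, and to prove a local estimate for all $K$ branch counts at once as $K$ grows.

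Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:count} states the counting theorem, and Section \ref{sec:entropy} contains the results on entropy. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Planted plane and non-plane trees}

Fix a set $D$ with $2\in D\subseteq\{2,3,\dots\}$. We consider finite unlabeled rooted trees in which the root has one child, joined to it by the \emph{stem}. Every other vertex is either a leaf or has a number of children that belongs to $D$. In a \emph{plane} tree the children of each vertex are ordered, and in a \emph{non-plane} tree they are not. Throughout, the \emph{family} $\mathcal T$ is either the set of all such plane trees or the set of all such non-plane trees. Binary trees correspond to $D=\{2\}$; a binary tree with $n$ leaves has $2n$ vertices. We write $\log$ for $\log_2$.

\subsection{Horton-Strahler ordering}

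Leaves have order $1$. Suppose that the largest order among the children of a non-root vertex is $k$. The vertex has order $k+1$ if two or more children have order $k$, and it has order $k$ otherwise. A \emph{branch} is a maximal path of non-root vertices of equal order. The order of a tree is the largest order of its vertices. Let $N_k(t)$ be the number of branches of order $k$ in $t$, and let $N(t)=(N_k(t))_{k\ge1}$.

An integer sequence $N=(N_1,\dots,N_K)$, extended by zeros, is \emph{admissible} of order $K$ if $N_K=1$ and
\[
e_k(N):=N_k-2N_{k+1}\ge0\qquad\text{for all }k.
\]
Each $N(t)$ is admissible. Let $\T_N=\{t\in\mathcal T:N(t)=N\}$. This set is nonempty for admissible $N$: take the perfect binary tree of order $K$ and, for each $k<K$, attach $e_k(N)$ perfect binary trees of order $k$ at new vertices along its stem.

\section{Number of trees with given Horton-Strahler numbers}\label{sec:count}

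Fix $2<R_0\le R_1<\infty$. A \emph{profile} is a sequence $\nu=(\nu_k)_{k\ge1}$ with $\nu_1=1$ and $R_0\le\nu_k/\nu_{k+1}\le R_1$ for all $k$. A \emph{Kraft sequence} is a bounded real sequence $\ell=(\ell_k)_{k\ge1}$ such that
\begin{equation}\label{kraft}
\sum_{t\in\mathcal T}2^{-\sum_k\ell_kN_k(t)}\le1 .
\end{equation}
By Kraft's theorem \cite{CT}, there is then a prefix code that spends $\lceil\sum_k\ell_kN_k(t)\rceil$ bits on $t$. Individual charges $\ell_k$ may be negative. Put
\begin{equation}\label{hdef}
h(\nu)=\inf\Big\{\sum_{k\ge1}\nu_k\ell_k:\ \ell\text{ is a Kraft sequence}\Big\}.
\end{equation}

\begin{lem}\label{lem:code}
For every profile $\nu$, exactly one Kraft sequence $\ell$ attains the infimum \eqref{hdef}. It is bounded by a constant that depends only on $\mathcal T,R_0,R_1$. If $\nu_k/\nu_{k+1}\to R$, then in every family
\begin{equation}\label{universal}
\lim_{k\to\infty}\ell_k=\log\frac{R(R-2)}8 .
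\end{equation}
For binary plane trees and $\nu_k=R^{1-k}$,
\begin{equation}\label{explicit}
\ell_1=\log\frac{2R}{R-2},\qquad \ell_k=\log\frac{R(R-2)}8\quad(k\ge2).
\end{equation}
\end{lem}

Inequality \eqref{kraft} gives $\log|\T_N|\le\sum_k\ell_kN_k$. The following theorem measures the loss in this bound.

\begin{thm}\label{thm:count}
Let $\nu$ be a profile, let $\ell$ be as in Lemma \ref{lem:code}, and let $\frac12\le b<1$ and $M\ge1$. Suppose that $N$ is admissible of order $K$ and that, for some $n>0$,
\begin{equation}\label{near}
|N_k-n\nu_k|\le M(n\nu_k)^b,\qquad 1\le k\le K .
\end{equation}
Then
\begin{equation}\label{count}
\log|\T_N|=\sum_{k=1}^K\ell_kN_k-\frac12\sum_{k=1}^K\log N_k+\OO\big(K+n^{2b-1}\big).
\end{equation}
The implied constant depends only on $\mathcal T,R_0,R_1,b,M$.
\end{thm}

\subsubsection*{Example}
Let $N$ be any admissible sequence with $N_k/N_{k+1}\in[R_0,R_1]$ for $k<K$. Extend $(N_k/N_1)_{k\le K}$ to a profile $\nu$, and take $n=N_1$ and $b=\frac12$. Since $N_1\sum_{k>K}\nu_k\le1$, we get
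\[
\log|\T_N|=N_1h(\nu)-\frac12\sum_{k=1}^K\log N_k+\OO(K).
\]
As $K\le1+\log N_1$, this determines $|\T_N|$ up to a factor polynomial in $N_1$.

\section{Entropy and entropy rates}\label{sec:entropy}

In this section $R>2$, the profile is $\nu_k=R^{1-k}$, and $\ell$ is the corresponding optimal sequence. We write $h(R)=\sum_kR^{1-k}\ell_k$.

\subsection{Entropy for space $\T_{K,R}$}

Let $1<\alpha<R$. Following \cite{Chun}, let $\T_{K,R}$ consist of the trees of order $K$ in $\mathcal T$ with
\[
|N_k(t)-R^{K-k}|<\alpha^{K-k},\qquad1\le k\le K .
\]
A uniform random element $T_{K,R}$ of this space has entropy $H(T_{K,R})=\log|\T_{K,R}|$. Define
\[
g(R,\alpha)=\sum_{k\ge1}\alpha^{1-k}|\ell_k|,\qquad
\Gamma_K=\sum_{k=1}^K\log\min\Big\{\alpha^{K-k},\,1+\frac1{|\ell_k|}\Big\},
\]
where $1/0=\infty$. Note that $g>0$, because \eqref{kraft} forces $\ell_1>0$. Note also that $\Gamma_K=\OO(K^2)$. Our main result is the following.

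\begin{thm}\label{thm:main}
For every family $\mathcal T$, every $R>2$ and every $\alpha\in(1,R)$, as $K\to\infty$,
\begin{equation}\label{main}
H(T_{K,R})=h(R)R^{K-1}+g(R,\alpha)\alpha^{K-1}-\frac{K^2}4\log R+\Gamma_K
+\OO\Big(K+\Big(\frac{\alpha^2}R\Big)^K\Big).
\end{equation}
If $R\ne4$, then $\Gamma_K=\OO(K)$.
\end{thm}

The proof is in Section \ref{pf:main}. The error is always $o(\alpha^K)$. It is $\OO(K)$ for $\alpha\le\sqrt R$, while for $\alpha>\sqrt R$ it absorbs the terms of order $K^2$.

For binary plane trees, \eqref{explicit} gives
\begin{align*}
h(R)&=\log\frac{2R}{R-2}+\frac1{R-1}\log\frac{R(R-2)}8=2\mathscr H_\infty(R),\\
g(R,\alpha)&=\log\frac{2R}{R-2}+\frac1{\alpha-1}\Big|\log\frac{R(R-2)}8\Big| ,
\end{align*}
and $\Gamma_K=\frac12K^2\log\alpha+\OO(K)$ when $R=4$. These trees have $(2+o(1))R^{K-1}$ vertices, so the first term of \eqref{main} recovers \eqref{old}.

\subsection{Entropy rate under the Horton law alone}

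The leading term needs no rate of convergence in the Horton law and no control of the highest orders.

\begin{cor}\label{cor:rate}
Let $R>2$ and $n_i\to\infty$, and let each $\mathscr S_i$ be a nonempty union of spaces $\T_N$. Suppose that $\sup_{t\in\mathscr S_i}|N_k(t)/n_i-R^{1-k}|\to0$ for every fixed $k$. Then $n_i^{-1}\log|\mathscr S_i|\to h(R)$.
\end{cor}

Thus $h(R)$ is the entropy rate per leaf. The proof is in Section \ref{pf:rate}.

\subsection{Entropy rate for binary non-plane trees}

Let $h^{\rm pl}$ and $h^{\rm np}$ be the rates for binary plane and binary non-plane trees, and put $h_0(R)=h^{\rm pl}(R)-1+1/R$.

\begin{cor}\label{cor:np}
For every $R>2$,
\begin{equation}\label{npb}
h_0(R)+\frac1{R^2(R-1)}\le h^{\rm np}(R)\le h_0(R)+\frac1{R(R-1)}\log\frac R{R-1}.
\end{equation}
Moreover, $h^{\rm np}(R)<1.296$ for $R\in(2,3]\cup[4,\infty)$, whereas $h^{\rm np}(7/2)>1.297$.
\end{cor}

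The proof is in Section \ref{pf:np}. It was observed in \cite{Chun} that \eqref{old} is largest at $R=4$ and tends to $1/2$ as $R\to\infty$. Both features depend on the embedding in the plane. Without it, $R=4$ is no longer optimal, and by \eqref{npb} the rate tends to $0$.

\section{Conclusion}

For plane and non-plane trees with $2\in D\subseteq\{2,3,\dots\}$ and Horton exponent $R>2$, one sequence of charges governs both the entropy rate and the next terms of the entropy. The limit of these charges at high orders is the same in every family. We have not treated families without binary vertices, nor identified the terms of order $(\alpha^2/R)^K$ and below when $\alpha>\sqrt R$.

\section{Appendix}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters listed in the statement being proved, and $X\asymp Y$ means $cY\le X\le CY$. We first construct a sequence $x$. We then prove \eqref{count} with $\ell_k=-\log x_k$, and deduce from it that this $\ell$ is the sequence of Lemma \ref{lem:code}.

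\subsection{Auxiliary lemmas}

Consider the top branch of a tree of order $k+1$. Its last vertex carries a \emph{fork configuration}: a collection of subtrees whose largest order is $k$ and is attained at least twice. Each earlier vertex carries a \emph{side configuration}: a nonempty collection of subtrees of order at most $k$. In the non-plane case these collections are multisets. In the plane case they are lists, and a side configuration also records the position of the child that continues the branch. The tree is equivalent to its sequence of side configurations followed by its fork configuration.

A \emph{pattern} with $d\ge1$ entries is a permutation of $\{1,\dots,d\}$ with labelled cycles. A fixed point is labelled by a positive integer and is called a \emph{slot} of that order. A longer cycle is labelled by a tree of $\mathcal T$, and each of its points is a \emph{frozen} copy of that tree. In the plane case only identity permutations are allowed. The order of a pattern is the largest order of its entries. We use two kinds of patterns, regarded as distinct objects.
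\begin{itemize}
\item A \emph{side pattern} has $d+1\in D$. Its weight $w$ is $d+1$ in the plane case and $1/d!$ in the non-plane case.
\item A \emph{fork pattern} has $d\in D$ and at least two entries of the largest order. Its weight $w$ is $1$ in the plane case and $1/d!$ in the non-plane case.
\end{itemize}
A side pattern consisting of one slot, or a fork pattern consisting of two slots, is called \emph{simple}. Filling the slots with trees of the indicated orders produces a configuration; in the plane case the weight $d+1$ is shared equally among the positions of the branch. Each configuration arises with total weight $1$. In the non-plane case this is the orbit-stabilizer theorem: there are $d!$ pairs formed by an arrangement of a given multiset of size $d$ and a permutation fixing that arrangement.

For a pattern $a$, let $s_k(a)$ be the number of slots of order $k$, and let $f_k(a)$ be the total number of branches of order $k$ in the frozen entries. Put $v_k=s_k+f_k$ and $|a|=\sum_ks_k(a)+f_1(a)$. Then
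\begin{equation}\label{size}
d\le|a|,\qquad v_k(a)\le|a|,\qquad f_k(a)\le2^{1-k}|a| .
\end{equation}
For positive $x_1,x_2,\dots$ write $x^N=\prod_kx_k^{N_k}$, and define
\[
p_k=\sum_{t\text{ of order }k}x^{N(t)},\qquad W(a)=w(a)\prod_kp_k^{s_k(a)}x_k^{f_k(a)} .
\]
Let $S_k$ and $F_k$ be the sums of $W$ over side and fork patterns of order $k$. They are the generating functions of the corresponding configurations and depend only on $x_1,\dots,x_k$. Put $u_k=1-S_1-\dots-S_k$. Whenever $u_k>0$, the decomposition of the top branch gives
\begin{equation}\label{rec}
p_1=x_1,\qquad p_{k+1}=x_{k+1}F_k/u_k .
\end{equation}
Call $(x_1,\dots,x_m)$ \emph{feasible} if $S_1+\dots+S_m\le1$. The simple patterns show that $S_k\ge p_k$ and $F_k\ge p_k^2/2$, and that $S_k\ge2p_k$ in the plane case. Feasibility therefore implies $\sum_{k\le m}p_k\le1$ and $u_k>0$ for $k<m$.

Let $y_k\le p_k$ be the value of $x^{N(t)}$ at the perfect binary tree of order $k$. Then $y_1=x_1$ and $y_{k+1}=x_{k+1}y_k^2$, so
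\begin{equation}\label{ycoord}
x^N=\prod_ky_k^{e_k(N)},\qquad N_1=\sum_k2^{k-1}e_k(N).
\end{equation}

\begin{lem}\label{lem:tail}
Let $m\ge2$, and let $(x_1,\dots,x_m)$ be feasible with $y_1,y_2\ge\delta>0$. There are $\gamma>1$ and $C$, depending only on $\delta$, with the following property. For $1\le r\le3$, the sum of $W(a)\gamma^{|a|}$ over patterns of order at most $m$ that have $r$ distinct entries of orders $k_1,\dots,k_r$ is at most $Cp_{k_1}\cdots p_{k_r}$.
\end{lem}

\begin{proof}
In the plane case $\sum p_k\le\frac12$. The sum is then at most $2p_{k_1}\cdots p_{k_r}\sum_d(d+1)d^r\gamma^d2^{r-d}$, and $\gamma=3/2$ works.

Consider the non-plane case. All $p_k$ are at most $1-\delta$. Let $\xi_k=p_k/y_k$, so that $\xi_1=1$. Since $F_k\ge(p_k^2+y_k^2)/2$ and $u_k\le1-\delta$, formula \eqref{rec} yields
\[
\xi_{k+1}\ge\frac{\xi_k^2+1}{2(1-\delta)}\ge\max\Big\{\frac{\xi_k}{1-\delta},\frac{\xi_k^2}2\Big\}.
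\]
Thus $\xi_k$ reaches $4$ within a number of steps bounded in terms of $\delta$, and afterwards $\xi_k/2$ is at least squared at each step. Hence there is $\rho=\rho(\delta)\in[1-\delta,1)$ with $1/\xi_k\le\rho^{2^{k-1}}$ for $2\le k\le m$. It follows that $y_k\le\rho^{2^{k-1}}$ for $1\le k\le m$. By \eqref{ycoord}, a tree $t$ of order $k\in[2,m]$ satisfies
\[
\frac{x^{N(t)}}{p_k}=\frac1{\xi_k}\prod_{j<k}y_j^{e_j(N(t))}\le\rho^{N_1(t)} .
\]

Take $\gamma=\rho^{-1/2}$. Let $p_{k,1}=\gamma p_k$, and for $i\ge2$ let $p_{k,i}=\sum_t(x^{N(t)}\gamma^{N_1(t)})^i$, summed over trees of order $k$. Then $p_{k,i}\le(\gamma p_k)^i$. Indeed, equality holds if $k=1$ or $i=1$, and otherwise
\[
p_{k,i}\le p_k^i\sum_t\frac{x^{N(t)}}{p_k}(\rho^{i-1}\gamma^i)^{N_1(t)}\le p_k^i .
\]
Mark each entry of order $k$ by $z_k$. By the exponential formula for permutations, the generating function of either kind of pattern, with weights $W(a)\gamma^{|a|}$, is dominated coefficientwise by $\exp(\sum_{k\le m}\sum_ip_{k,i}z_k^i/i)$. It is therefore dominated by $\prod_{k\le m}(1-\gamma p_kz_k)^{-1}$. At $z=1$ this product is bounded, because $\gamma p_k\le\sqrt\rho$ and $\sum p_k\le1$. Keeping only the monomials divisible by $z_{k_1}\cdots z_{k_r}$ multiplies its value by $\gamma^rp_{k_1}\cdots p_{k_r}$.
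\end{proof}

Let $\E^S_j$ and $\E^F_j$ denote expectation under the laws $W/S_j$ and $W/F_j$ on side and fork patterns of order $j$. Put $\varepsilon_k=p_k+2^{-k}$. Under the assumptions of Lemma \ref{lem:tail} we have, for $k\le j\le m$,
\begin{gather}
S_j\asymp p_j,\qquad F_j\asymp p_j^2,\qquad \E_j^S\gamma^{|a|}+\E_j^F\gamma^{|a|}\le C,\qquad \E^S_jf_k+\E_j^Ff_k\le C2^{-k},\label{mom}\\
\E_j^Sv_k=\mathbf 1_{j=k}+\OO(\varepsilon_k),\qquad \E_j^Fv_k=2\cdot\mathbf 1_{j=k}+\OO(\varepsilon_k).\label{mean}
\end{gather}
For \eqref{mom}, use the lemma with $r=1,2$, and \eqref{size}. For \eqref{mean}, note that $v_k$ differs from the number of entries of order $k$ by at most $f_k$. That number differs from the stated main term only if there is an entry of order $k$ besides the one or two compulsory entries of order $j$. The lemma with $r=2,3$ bounds this contribution by $Cp_k$. By \eqref{mom}, the simple pattern has probability at least $c$ under each of the two laws.

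We will use the following \emph{sampler}. A slot of order $1$ is filled with a leaf. To fill a slot of order $k+1$, perform independent steps. Each step produces the side pattern $a$ of order at most $k$ with probability $W(a)$, or stops with probability $u_k$. After the stop, draw a fork pattern of order $k$ with law $W/F_k$. Then fill all new slots independently. In the plane case, the positions of the branch are chosen uniformly. By \eqref{rec} and induction, a slot of order $k$ receives the tree $t$ with probability $x^{N(t)}/p_k$.

\begin{lem}\label{lem:eq}
For every profile $\nu$ there are sequences $x_k>0$ and $\beta_k,\sigma_k\in[0,\nu_k]$ with the following properties. Every initial segment of $x$ is feasible, and $y_1,y_2\ge c$. With $\tau_k=\sum_{j>k}(\beta_j+\sigma_j)$, for all $k\ge1$,
\begin{align}
\nu_k&=\sum_{j\ge k}\big(\sigma_j\E_j^Sv_k+\beta_{j+1}\E_j^Fv_k\big),\label{b1}\\
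\nu_k-\beta_k&=\sum_{j\ge k}\big(\sigma_j\E_j^Sf_k+\beta_{j+1}\E_j^Ff_k\big),\label{b2}\\
\theta_k:=\frac{u_k}{u_{k-1}}&=\frac{\tau_k}{\tau_k+\sigma_k}.\label{b3}
\end{align}
Moreover, $\sigma_k\asymp\tau_k\asymp\nu_k$, $x_k\asymp1$ and $c^k\le p_k\le(1-c)^{k-1}$. All constants depend only on $\mathcal T,R_0,R_1$.
\end{lem}

\begin{proof}
\emph{Step 1: a finite problem.} For $m\ge2$, minimize over feasible vectors the function
\[
-\sum_{k\le m}\nu_k\ln x_k=-\sum_{k<m}(\nu_k-2\nu_{k+1})\ln y_k-\nu_m\ln y_m .
\]
There are at most $C^i$ side configurations with $i$ leaves. So $(c,1,\dots,1)$ is feasible for a small $c$, and the infimum is at most $C$. Every feasible vector has $y_k\le1$, and the coefficient of $-\ln y_k$ is at least $(1-2/R_0)\nu_k$. By Fatou's lemma the sublevel sets are therefore compact. Hence a minimizer exists, and it satisfies
\begin{equation}\label{ylow}
y_k\ge e^{-C/\nu_k}.
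\end{equation}
In particular, Lemma \ref{lem:tail} applies to it with constants independent of $m$.

The series $p_k,S_k,F_k$ with $k\le m$ converge in a neighbourhood of the minimizer. To see this, suppose that $p_1,\dots,p_k$ do. By \eqref{size}, a sufficiently small change of $x$ multiplies the weight $W(a)$ of each pattern of order $k$ by at most $\gamma^{|a|}$. So $S_k$ and $F_k$ converge nearby. If $k<m$, then $u_k$ stays positive nearby, and \eqref{rec} gives the claim for $p_{k+1}$.

We must have $u_m=0$, since otherwise $x_1$ could be increased. The Lagrange condition gives $\lambda>0$ with
\begin{equation}\label{lag}
\nu_k=\lambda\,x_k\frac{\partial}{\partial x_k}(S_1+\dots+S_m),\qquad k\le m .
\end{equation}

\emph{Step 2: the balance equations.} Draw one side pattern of order at most $m$ with law $W$, and fill its slots by the sampler. By \eqref{lag}, the resulting side configuration has on average $\nu_k/\lambda$ branches of order $k$. Let $\beta_k/\lambda$ and $\sigma_k/\lambda$ be the expected numbers of slots and of side patterns of order $k$ in the whole procedure. Both vanish for $k>m$. Distinct slots of order $k$ give distinct branches of order $k$, and so do distinct side patterns of order $k$. Hence $\beta_k,\sigma_k\le\nu_k$. Each slot of order $j+1$ produces one fork pattern of order $j$. Each branch either starts at a slot or lies in a frozen entry. This proves \eqref{b1} and \eqref{b2} for $k\le m$.

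Filling a slot of order $j+1$ takes $1/u_j$ steps on average. Therefore $\sigma_k=\Lambda_kS_k$, where $\Lambda_k=\lambda+\sum_{j=k}^{m-1}\beta_{j+1}/u_j$. For $k<m$,
\[
\Lambda_ku_k=\Lambda_{k+1}u_k+\beta_{k+1}=\Lambda_{k+1}u_{k+1}+\sigma_{k+1}+\beta_{k+1}.
\]
Since $u_m=0$, we get $\Lambda_ku_k=\tau_k$, and so
\begin{equation}\label{b3p}
\tau_kS_k=\sigma_ku_k .
\end{equation}

\emph{Step 3: the limit.} Choose a subsequence $m\to\infty$ along which $y_k,p_k,\beta_k,\sigma_k$ converge for every $k$. By \eqref{ylow}, each $x_k$ has a positive limit, and each $W(a)$ converges. There are finitely many patterns with given order and given $|a|$. The uniform exponential moment in \eqref{mom} thus lets us pass to the limit in $S_j$, in $F_j$, and in the expectations in \eqref{b1} and \eqref{b2}. The $j$th terms of those two series are at most $C\nu_j$. Also $u_k\ge p_{k+1}\ge y_{k+1}$ stays away from zero for fixed $k$. So \eqref{rec}, \eqref{b1}, \eqref{b2}, \eqref{ylow} and \eqref{b3p} hold in the limit. By \eqref{rec} and induction, the limit of $p_k$ is the value of the series $p_k$ at the limiting $x$. All initial segments of this $x$ are feasible.

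\emph{Step 4: the bounds.} Inserting \eqref{mom} in \eqref{b2}, and then \eqref{mean} in \eqref{b1}, gives
\begin{equation}\label{asym}
\beta_k=\nu_k+\OO(2^{-k}\nu_k),\qquad\sigma_k=\nu_k-2\nu_{k+1}+\OO(\varepsilon_k\nu_k).
\end{equation}
For a large constant $k_0$ we have $\tau_k\ge\beta_{k+k_0}\ge c\nu_k$, so $\tau_k\asymp\nu_k$. Now \eqref{b3p} gives \eqref{b3}.

If $\varepsilon_k$ is below a small constant, then $\sigma_k\ge c\nu_k$ by \eqref{asym}. Otherwise either $p_k\ge c$ or $k$ is bounded, and in the second case $p_k\ge c$ by \eqref{ylow}. Then \eqref{b3p} gives $\sigma_k\ge\tau_kp_k\ge c\nu_k$. Hence $c\le\theta_k\le1-c$ for all $k$. Since $p_k\le S_k=(1-\theta_k)u_{k-1}\le Cp_k$, the bounds on $p_k$ follow, and $p_k\asymp p_{k+1}\asymp u_k$. Finally, $x_{k+1}=p_{k+1}u_k/F_k\asymp1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}

\begin{proof}
Take $x$ from Lemma \ref{lem:eq}, and put $\ell_k=-\log x_k$ and $n_k=n\nu_k$. Condition \eqref{near} at $k=K$ gives $n_K\asymp1$, and then $N_k\asymp n_k$ for all $k\le K$. The claim is trivial for bounded $K$, so we may assume that $K$ is large. Let $T$ be the output of the sampler started from one slot of order $K$. Then $|\T_N|=p_Kx^{-N}\PP(N(T)=N)$ and $\log p_K=\OO(K)$. It suffices to prove
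\begin{equation}\label{local}
e^{-C(K+n^{2b-1})}\le\PP(N(T)=N)\prod_{k\le K}\sqrt{n_k}\le e^{CK}.
\end{equation}

\emph{Step 1: running the sampler order by order.} Choose a constant $\pi\in(0,\frac12]$ that is at most the probability of the simple pattern under every law $W/S_k$. Write this law as a mixture. With probability $\pi$ the pattern is simple and is coloured \emph{red}. With probability $1-\pi$ it is coloured \emph{blue} and has a residual law. The expectation $\E'_k$ for the residual law is at most $2\E^S_k$ on nonnegative functions.

Let $B_k$, $U_k$ and $V_k$ be the numbers of slots, blue patterns and red patterns of order $k$. Thus $B_K=1$ and $U_K=V_K=0$. Put
\[
A_k=\sum_{j=k+1}^K(B_j+U_j+V_j)\ge1 .
\]
We reveal the patterns of order $k=K-1,\dots,1$ in turn. The patterns of order above $k$ determine $B_{k+1}$ and $A_k$. Given these patterns, the $B_{k+1}$ fork patterns of order $k$ are independent with law $W/F_k$.

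In every slot of order above $k$, ignore the steps that produce side patterns of order below $k$. Each remaining step produces a side pattern of order $k$ with probability $S_k/u_{k-1}=1-\theta_k$. Otherwise it produces a higher side pattern or a stop, and there are $A_k$ of these in all. So each of these $A_k$ steps is preceded by an independent geometric number of side patterns of order $k$. Consequently, given the higher orders with $A_k=A$, the pair $(U_k,V_k)$ equals $(U,V)$ with probability
\begin{equation}\label{Pi}
\Pi_k(A,U,V)=\frac A{A+U+V}\binom{A+U+V}{A,\,U,\,V}q_1^Aq_2^Uq_3^V,
\end{equation}
where $(q_1,q_2,q_3)=(\theta_k,(1-\pi)(1-\theta_k),\pi(1-\theta_k))$. All three $q_i$ are at least $c$. Given the counts, the blue and fork patterns of order $k$ are independent with their respective laws.

Let $Y_k$ and $Z_k$ be the sums of $v_k$ and of $f_k$ over all blue and fork patterns of order at least $k$. A red pattern is a single slot, so
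\begin{equation}\label{YZ}
N_k(T)=V_k+Y_k=B_k+Z_k,\qquad k<K .
\end{equation}

\emph{Step 2: the upper bound.} At order $k$, reveal $V_k$ last. By \eqref{Pi}, it is conditionally a sum of $A_k+U_k$ independent geometric variables with parameter $q_3\in[c,\frac12]$. Each of its values thus has probability at most $CA_k^{-1/2}$. By \eqref{YZ}, only one value gives $N_k(T)=N_k$. Hence, for any $\eta\in(0,\frac12]$,
\[
\PP\big(N(T)=N,\ A_k\ge\eta N_{k+1}\text{ for all }k<K\big)\le\prod_{k<K}C(\eta N_{k+1})^{-1/2}.
\]

Suppose instead that $N(T)=N$ and $A_k<\eta N_{k+1}$ for some $k$. Then $k+1<K$, and $Z_{k+1}=N_{k+1}-B_{k+1}\ge N_{k+1}/2$. There are at most $A_k$ patterns of order above $k$. By \eqref{size}, their sizes $|a|$ add up to at least $2^{k-1}N_{k+1}$. Reveal the patterns one at a time, by decreasing order, disclosing the counts at each order first. For each pattern the conditional expectation of $\gamma^{|a|}$ is at most a constant $C_1\ge1$. Apply Markov's inequality to the first $\lfloor\eta N_{k+1}\rfloor$ patterns, counting missing ones as having size zero. For a given $k$, the event in question has probability at most
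\[
C_1^{\eta N_{k+1}}\gamma^{-2^{k-1}N_{k+1}}\le\gamma^{-2^{k-2}N_{k+1}}\le\gamma^{-2^{K-3}} .
\]
Here we fixed $\eta$ with $C_1^\eta\le\sqrt\gamma$ and used $N_{k+1}\ge2^{K-k-1}$. Since $\prod_k n_k\le e^{CK^2}$, the sum of these probabilities over $k$ is negligible. This proves the upper bound in \eqref{local}.

\emph{Step 3: steering the sampler.} For the lower bound we let the red patterns correct the fluctuations of all the others. The target values are
\[
\bar A_k=n\tau_k,\quad\bar B_k=n\beta_k,\quad\bar U_k=(1-\pi)n\sigma_k,\quad\bar V_k=\pi n\sigma_k .
\]
Equations \eqref{b1} and \eqref{b2} become
\begin{equation}\label{targets}
\begin{aligned}
\bar V_k&=n_k-\sum_{j\ge k}\big(\bar U_j\E_j'v_k+\bar B_{j+1}\E_j^Fv_k\big),\\
\bar B_k&=n_k-\sum_{j\ge k}\big(\bar U_j\E_j'f_k+\bar B_{j+1}\E_j^Ff_k\big).
\end{aligned}
\end{equation}
Let $k_*=K-J$, where the large constant $J$ is fixed in Step 4. Until then, $c$ and $C$ do not depend on $J$. We have $1\le c2^J\le n_{k_*}\le CR_1^J$. For $K$ large in terms of $J$,
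\begin{equation}\label{topsmall}
\varepsilon_kn_{k_*}\le\sqrt{n_k},\qquad k\le k_*,
\end{equation}
because $\varepsilon_k$ is small for $k\ge K/2$ and $n_k$ is large for $k<K/2$.

For $k_*<k<K$, require that all fork patterns of order $k$ be simple, that $U_k=0$, and that $V_k=N_k-2N_{k+1}$. This event has probability at least some $c_J>0$. On it, $B_k=N_k(T)=N_k$ for $k>k_*$, and these patterns contribute nothing to $Y_k$ or $Z_k$ for $k\le k_*$.

For each $k\le k_*$, fix an integer $U_k\in[\bar U_k,\bar U_k+\sqrt{n_k}]$. Define an auxiliary process, with law $\tilde\PP$, as follows. For $k=k_*,\dots,1$, draw $B_{k+1}$ fork patterns and $U_k$ blue patterns of order $k$ independently, and then set
\[
V_k=N_k-Y_k,\qquad B_k=\max\{N_k-Z_k,0\}.
\]
If all $V_k$ are nonnegative, then $B_k=N_k-Z_k$, because $Z_k\le Y_k$. By \eqref{YZ}, the outcome is then a possible run of the sampler with $N(T)=N$. By Step 1, the probability that $N(T)=N$ and that the blue counts take the chosen values is at least
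\begin{equation}\label{change}
c_J\,\tilde\E\Big[\prod_{k\le k_*}\Pi_k(A_k,U_k,V_k);\ V_k\ge0\text{ for all }k\le k_*\Big].
\end{equation}

\emph{Step 4: fluctuations of the auxiliary process.} Let $\|\cdot\|$ be the norm of $L^2(\tilde\PP)$. For $k\le k_*$, the difference
\[
Z_k-\sum_{j=k}^{k_*}\big(U_j\E'_jf_k+B_{j+1}\E^F_jf_k\big)
\]
is a sum of at most $Cn_k$ martingale differences, since $B_j\le N_j$. Their conditional variances are bounded, by \eqref{mom}. So its norm is at most $C\sqrt{n_k}$. The same holds with $Y_k,v_k$ in place of $Z_k,f_k$. In \eqref{targets}, the terms with $j>k_*$ add up to $\OO(\varepsilon_kn_{k_*})=\OO(\sqrt{n_k})$, by \eqref{mean} and \eqref{topsmall}.

Put $\Sigma_k=\sum_{j=k}^{k_*+1}\|B_j-\bar B_j\|$. Subtracting \eqref{targets} from the definitions of $B_k$ and $V_k$, and using \eqref{near} and \eqref{mom}, we obtain
\[
\|B_k-\bar B_k\|\le Cn_k^b+C2^{-k}\Sigma_{k+1},\qquad
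\|V_k-\bar V_k\|\le Cn_k^b+C\Sigma_{k+1}.
\]
Also $\Sigma_{k_*+1}\le Cn_{k_*}^b$, by \eqref{near}, \eqref{asym} and \eqref{topsmall}. The first inequality says that $\Sigma_k\le(1+C2^{-k})\Sigma_{k+1}+Cn_k^b$. The product of the factors $1+C2^{-k}$ converges, and $n_k$ decreases geometrically. Hence
\begin{equation}\label{L2}
\Sigma_k\le Cn_k^b,\qquad\|V_k-\bar V_k\|\le Cn_k^b .
\end{equation}
Since $\bar V_k\ge cn_k$, Chebyshev's inequality shows that some $V_k$ is negative with probability at most $C\sum_{k\le k_*}n_k^{2b-2}$. As $b<1$, we can fix $J$ so that this is at most $\frac14$.

Let $\Delta_k=|A_k-\bar A_k|+|U_k-\bar U_k|+|V_k-\bar V_k|$. The orders above $k_*$ contribute $\OO(1)$ to $A_k$ and $\bar A_k$, so \eqref{L2} gives $\|\Delta_k\|\le Cn_k^b$. By Markov's inequality, with $\tilde\PP$-probability at least $\frac12$, all $V_k$ are nonnegative and
\begin{equation}\label{good}
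\sum_{k\le k_*}\frac{\Delta_k^2}{n_k}\le C\sum_{k\le k_*}n_k^{2b-1}\le C\big(K+n^{2b-1}\big).
\end{equation}

\emph{Step 5: the cost of steering.} On this event we claim that
\begin{equation}\label{cost}
\Pi_k(A_k,U_k,V_k)\ge\frac c{n_k}\,e^{-C\Delta_k^2/n_k}.
\end{equation}
Write $(m_1,m_2,m_3)=(A_k,U_k,V_k)$ and $m=m_1+m_2+m_3$. Then $m\le Cn_k$, because $B_j,V_j\le N_j$. Stirling's formula and the inequality $\ln z\le z-1$ give
\[
\binom m{m_1,m_2,m_3}\prod_iq_i^{m_i}\ge\frac cm\exp\Big(-\sum_i\frac{(m_i-mq_i)^2}{mq_i}\Big).
\]
By \eqref{b3}, the vector $(\bar A_k,\bar U_k,\bar V_k)$ is proportional to $(q_1,q_2,q_3)$. So $|m_i-mq_i|\le2\Delta_k$. If $\Delta_k\le\bar A_k/2$, then $A_k\asymp m\asymp n_k$, and \eqref{cost} follows. Otherwise $\Delta_k\ge cn_k$, and \eqref{cost} follows from the trivial bound $\Pi_k\ge\prod_iq_i^{m_i}\ge e^{-Cn_k}$.

By \eqref{good} and \eqref{cost}, the quantity \eqref{change} is at least $e^{-C(K+n^{2b-1})}\prod_{k\le k_*}n_k^{-1}$. There are at least $\prod_{k\le k_*}(\sqrt{n_k}/2)$ choices of the blue counts, and they give disjoint events. Summing over them proves the lower bound in \eqref{local}.
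\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}

\begin{proof}
The sequence $\ell_k=-\log x_k$ is bounded by Lemma \ref{lem:eq}. It is a Kraft sequence because $\sum_kp_k\le1$. Let $\ell'$ be any Kraft sequence, and fix $i\ge1$ and $s\in\{-1,0,1\}$. Put $n=1/\nu_K\ge2^{K-1}$ and
\[
N_k=\lfloor n\nu_k\rfloor+s\lfloor\sqrt n\rfloor\mathbf 1_{k=i},\qquad k\le K .
\]
For large $K$ this sequence is admissible and satisfies \eqref{near} with $b=\frac12$ and some $M=M(i)$. Comparing \eqref{count} with $\log|\T_N|\le\sum_k\ell'_kN_k$ gives
\[
n\sum_{k\ge1}\nu_k(\ell'_k-\ell_k)+s\sqrt n\,(\ell'_i-\ell_i)\ge-\OO(K^2).
\]
Let $K\to\infty$. The choice $s=0$ shows that $\ell$ is a minimizer. If $\ell'$ is also a minimizer, the choices $s=\pm1$ show that $\ell'_i=\ell_i$.

Now suppose that $\nu_k/\nu_{k+1}\to R$, and put $\theta=2/R$. By \eqref{asym}, $\beta_k/\nu_k\to1$ and $\sigma_k/\nu_k\to1-\theta$. So $\tau_k/\nu_k\to(2-\theta)/(R-1)=\theta$, and $\theta_k\to\theta$.

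Let $\kappa_kp_k$ be the sum of $W$ over side patterns of order $k$ with exactly one entry of order $k$. That entry is necessarily a slot. The factor $\kappa_k$ is a sum over the choices of the other entries, whose orders are below $k$. It is therefore nondecreasing, and by \eqref{mom} it has a limit $\kappa\in[1,C]$. Lemma \ref{lem:tail} gives $S_k=\kappa_kp_k+\OO(p_k^2)$.

Next consider the fork patterns of order $k$ whose entries of order $k$ are exactly two slots. They contribute $\kappa_kp_k^2/2$ to $F_k$. Indeed, in both the plane and the non-plane case, $\binom{d+1}2$ times the weight $w$ of a fork pattern with $d+1$ entries equals $d/2$ times the weight $w$ of a side pattern with $d$ entries. Every other fork pattern of order $k$ has at least three entries of order $k$ or has $f_k\ge1$. By Lemma \ref{lem:tail} and \eqref{mom}, these contribute $\OO(\varepsilon_kp_k^2)$. Thus $S_k\sim\kappa p_k$ and $F_k\sim\kappa p_k^2/2$, and
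\begin{equation}\label{xlim}
x_{k+1}=\frac{p_{k+1}u_k}{F_k}\sim\frac{2S_{k+1}u_k}{S_k^2}
=\frac{2\theta_k^2(1-\theta_{k+1})}{(1-\theta_k)^2}\longrightarrow\frac8{R(R-2)} .
\end{equation}

For binary plane trees all patterns are simple, so $S_k=2p_k$ and $F_k=p_k^2$. Equations \eqref{b1} and \eqref{b2} give $\beta_k=\nu_k$ and $\sigma_k=\nu_k-2\nu_{k+1}$. If $\nu_k=R^{1-k}$, then $\theta_k=\theta$ for all $k$, and \eqref{xlim} holds with equality throughout. Also $x_1=S_1/2=(R-2)/(2R)$. This proves \eqref{explicit}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
Let $I_k$ be the set of integers at distance less than $\alpha^{K-k}$ from $R^{K-k}$. Apply Theorem \ref{thm:count} with $n=R^{K-1}$, $M=1$ and $b=\max\{\frac12,\log_R\alpha\}$. Uniformly over admissible $N\in\prod_kI_k$,
\[
\log|\T_N|=\sum_{k\le K}\ell_kN_k-\frac{K^2}4\log R+\OO\big(K+(\alpha^2/R)^K\big).
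\]
It remains to sum $2^{\sum_k\ell_kN_k}$ over these $N$.

Choose a constant $J$ such that $R^{j+1}-\alpha^{j+1}\ge2(R^j+\alpha^j)$ for all $j\ge J$. If $N_k=\lfloor R^{K-k}\rfloor$ for $k\ge K-J$, then every choice of the other $N_k\in I_k$ is admissible. So dropping admissibility changes the sum by a bounded factor, and the sum then factorizes over $k$. The set $I_k$ has $\asymp\alpha^{K-k}$ elements, and $\ell$ is bounded. Summing a geometric progression from its largest term gives
\[
\sum_{i\in I_k}2^{\ell_ki}\asymp2^{\ell_kR^{K-k}+|\ell_k|\alpha^{K-k}}\min\Big\{\alpha^{K-k},1+\frac1{|\ell_k|}\Big\}.
\]
Furthermore,
\[
\sum_{k\le K}\ell_kR^{K-k}=h(R)R^{K-1}+\OO(1),\qquad
\sum_{k\le K}|\ell_k|\alpha^{K-k}=g(R,\alpha)\alpha^{K-1}+\OO(1).
\]
This proves \eqref{main}. If $R\ne4$, the limit \eqref{universal} is nonzero. Then all but a fixed number of the terms of $\Gamma_K$ are bounded, and each remaining term is $\OO(K)$.
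\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}\label{pf:rate}

\begin{proof}
There are $2^{\OO(\log^2n_i)}$ admissible sequences with $N_1\le2n_i$. Replacing $\mathscr S_i$ by its largest part, we may therefore assume that $\mathscr S_i=\T_N$ with $N=N^{(i)}$. The upper bound follows from $\log|\T_N|\le\sum_k\ell_kN_k$ by dominated convergence, since $N_k\le2^{1-k}N_1$.

For the lower bound, let $N'$ be the admissible sequence of order $m$ with $e_k(N')=\lfloor R^{m-k}\rfloor$ for $k\le m$. With $n'=R^m/(R-2)$ we have
\[
N'_k=\sum_{j=k}^m2^{j-k}\lfloor R^{m-j}\rfloor=n'R^{1-k}+\OO(2^{m-k}).
\]
Theorem \ref{thm:count} with $b=\max\{\frac12,\log_R2\}$ gives $(\log|\T_{N'}|)/n'\to h(R)$ as $m\to\infty$.

Fix $m$ and $\eta\in(0,1)$, and put $r=\lfloor(1-\eta)n_i/n'\rfloor$. For $k\le m$ we have $re_k(N')\le(1-\eta)n_i(R-2)R^{-k}$, whereas $e_k(N)\sim n_i(R-2)R^{-k}$. So for large $i$ the sequence $N-rN'$ is admissible, of order greater than $m$. Fix one tree with these numbers, and attach $r$ trees from $\T_{N'}$ at $r$ new vertices along its stem. Different lists of attached trees give different elements of $\T_N$. Hence $\log|\T_N|\ge r\log|\T_{N'}|$. Let $i\to\infty$, then $\eta\to0$ and $m\to\infty$.
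\end{proof}

\subsection{Proof of Corollary \ref{cor:np}}\label{pf:np}

\begin{proof}
Put $\theta=2/R$. For the lower bound take $N_k=\lfloor R^{K-k}\rfloor$. Call an internal vertex of a binary tree \emph{symmetric} if its two subtrees are isomorphic as non-plane trees. A non-plane tree with $s$ symmetric vertices has $2^{N_1-1-s}$ plane embeddings. By Jensen's inequality,
\[
\log|\T^{\rm np}_N|\ge\log|\T^{\rm pl}_N|-N_1+1+\E s,
\]
where $s$ is computed for a uniform element of $\T_N^{\rm pl}$.

The last vertex of every branch of order $2$ is symmetric. To treat order $3$, recall Shreve's construction \cite{Shreve,Chun}. Each element of $\T_N^{\rm pl}$ arises in exactly one way from a plane tree with numbers $(N_2,\dots,N_K)$. One gives two children to each leaf, and then attaches $N_1-2N_2$ further leaves along the $2N_2-1$ original edges, each on the left or on the right. The numbers of leaves received by the edges thus form a uniform weak composition of $N_1-2N_2$. As $K\to\infty$, any two of its parts converge in law to independent variables with probabilities $\theta(1-\theta)^j$, $j\ge0$. They are equal with probability tending to $\theta/(2-\theta)=1/(R-1)$. The last vertex of a branch of order $3$ is symmetric exactly when the two edges above it receive equal numbers. So $\E s\ge N_2+N_3(1/(R-1)+o(1))$, and Corollary \ref{cor:rate} gives the lower bound in \eqref{npb}.

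For the upper bound, work in the binary non-plane family. There $S_k=p_k$ and $F_k=\frac12p_k^2(1+\omega_k)$, where $\omega_k$ is the probability that two independent samples of order $k$ coincide. Choose $x'$ recursively so that $p_k=(1-\theta)\theta^{k-1}$, and hence $u_k=\theta^k$. By \eqref{rec}, the sequence $\ell'=-\log x'$ is
\[
\ell_1'=\log\frac R{R-2},\qquad\ell'_{k+1}=\log\frac{R(R-2)(1+\omega_k)}8 .
\]
It is a Kraft sequence, because $\sum_kp_k=1$. We have $\omega_1=1$. For $k\ge2$, equal samples have top branches of equal length, and this length is geometric with stopping probability $\theta^{k-1}$. So $\omega_k\le\theta^{k-1}/(2-\theta^{k-1})\le1/(R-1)$. The upper bound in \eqref{npb} now follows from
\[
h^{\rm np}(R)\le\sum_kR^{1-k}\ell'_k=h_0(R)+\sum_{k\ge2}R^{-k}\log(1+\omega_k).
\]

It remains to compare values. We have $h^{\rm pl}(7/2)=1.9793\ldots$, so \eqref{npb} gives $h^{\rm np}(7/2)>1.297$. There are at most $4^n$ binary plane trees with $n$ leaves, so $h^{\rm pl}\le2$. For $R\ge4$, \eqref{npb} then gives $h^{\rm np}(R)\le\frac54+\frac1{12}\log\frac43<1.285$. For $2<R\le3$, use the sequence $\ell'$ built for the exponent $3$. It has $\ell'_k<0$ for $k\ge2$, with $\omega_2\le\frac12$ and $\omega_k\le\frac27$ for $k\ge3$. Since $h_0(3)=1.21077\ldots$,
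\[
h^{\rm np}(R)\le\sum_kR^{1-k}\ell'_k\le\sum_k3^{1-k}\ell'_k
\le h_0(3)+\frac19\log\frac32+\frac1{18}\log\frac97<1.296 .\qedhere
\]
\end{proof}

\end{document}
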